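# Feedback exponential stabilization of GHZ states with order-optimal transient time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ qubits monitored through $n-1$ Pauli $z$-parities and the $x$-parity. The measurement strengths and efficiencies are bounded above and below, and the free Hamiltonian is diagonal and dominated by the measurements. One scalar input, bounded by $U\ge1$, multiplies a control Hamiltonian of unit norm. Given a GHZ state and a small fixed ball around it, we construct a many-body control Hamiltonian and a smooth static feedback that stabilize the state exponentially, in mean and almost surely. From every initial state, the expected total time spent outside the ball is $O(1+n/U)$. For $U\ge n$ it is therefore bounded independently of the number of qubits. We also prove that no control Hamiltonian and no input obeying the same bounds can achieve a smaller order.

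## 1. Introduction

Continuous non-demolition measurements drive a quantum system to a random common eigenstate of the measurement operators. Hamiltonian feedback can select that eigenstate. This was achieved by switching in [2], by continuous laws in [3], and with exponential convergence in [4, 5].

For Greenberger–Horne–Zeilinger (GHZ) states, Liang, Amini and Mason [1] proved almost sure exponential stabilization with $z$-type and $x$-type measurements and one control Hamiltonian. Later works treat target subspaces, model errors and reduced filters [6, 7, 8]; see the review [9]. These results combine a local contraction estimate with a qualitative recurrence argument. They bound the asymptotic exponent, but not the time spent among the $2^n-1$ wrong eigenstates before that exponent applies. The noise-assisted controller of [5] converges exponentially in mean, but its input is a white noise. Size-dependent preparation times are known in other models, for instance for Dicke states under projective measurements with many local corrections [10].

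In this paper we determine the optimal order of the transient in the setting of [1], when the measured operators are $n$ Pauli generators. We assume comparable measurement strengths, efficiencies bounded below, and a weak free Hamiltonian; see (H1) and (H2) below. For each radius $r\le1/2$ and input bound $U\ge1$, Theorem 7 provides one control Hamiltonian and one smooth feedback $u(\rho)$. They give the almost sure exponential stability of [1] and two further properties:

- The expected time spent at distance at least $r$ from the target is at most $C_r(1+n/U)$.
- The mean distance to the target decays exponentially, with a prefactor independent of $n$ and time constant at most $C_r(\log n+n/U)$.

Theorem 8 shows that the first bound has the optimal order for all $n\ge3$ and $U\ge1$, even among controllers with memory. The second has the optimal order for $U\le n/\log n$. We know of no earlier matching bounds for this model.

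The price is that the control Hamiltonian is designed, whereas [1] allows a class of Hamiltonians and more general $z$-type operators. Ours has at most three nonzero entries per row in the GHZ basis, but is in general not a sum of few-body terms.

The Hamiltonian connects the GHZ states along a tree of depth $O(n)$. Neighbors differ in about $\min\{U,n\}$ measured parities, so a jump is detected quickly, and the feedback turns measurement noise into a drift towards the root. Several ingredients have precedents:

- Separating likely alternatives in Hamming distance to speed up a measurement appears in [12].
- Transport driven by measurement and feedback appears in [13, 14].
- Feedbacks combining a bias with a term depending on the coherences go back to [3].
- Square roots of populations serve as Lyapunov functions in [4, 5], and our correctors follow the idea of hypocoercivity [15].
- The final renewal argument is a quantitative form of that in [2].
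- Our sample exponent is the known rate of uncontrolled state reduction [11].

Section 2 describes the model and Section 3 treats state reduction near the target. Section 4 proves the stabilization theorem, and Section 5 the lower bounds. Section 6 gives a three-qubit example. The tree is built in the Appendix.

*Notations.* We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector or array. For binary strings, $|s|$ is the Hamming weight and $|s\oplus s'|$ the Hamming distance. We set $\langle A\rangle=\mathrm{Tr}(A\rho)$, $A\circ B=(AB+BA)/2$ and $\mathrm{Cov}(A,B)=\langle A\circ B\rangle-\langle A\rangle\langle B\rangle$. These operations act componentwise on families of matrices.

## 2. Multi-qubit systems under parity measurements

Let $n\ge3$ and $N=2^n$, and let $\mathcal S_N$ be the set of density matrices. Let $S_1,\dots,S_{n-1}$ be multiplicatively independent tensor products of $\mathbb 1$ and $\sigma_z$, each with an even number of factors $\sigma_z$. Nearest-neighbor parities are an example. Let $S_n=\sigma_x^{\otimes n}$. The common eigenstates of these operators are the GHZ states.

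Fix a target GHZ state $\bar\rho$ and choose $Z_k=\pm S_k$ so that $Z_k\bar\rho=\bar\rho$. Label the GHZ basis by $s\in\{0,1\}^n$, with $Z_k|s\rangle=(-1)^{s_k}|s\rangle$. Then $\bar\rho=|0\rangle\langle0|$. Functions of $s$ are identified with diagonal matrices.

With measurement operators $\sqrt{M_k}Z_k$, the equation of [1] reads
$$
\begin{aligned}
d\rho_t={}&-i[H_0+uH_1,\rho_t]\,dt+\sum_{k=1}^nM_k(Z_k\rho_tZ_k-\rho_t)\,dt\\
&+\sum_{k=1}^n\sqrt{\eta_kM_k}\,\big(Z_k\rho_t+\rho_tZ_k-2\langle Z_k\rangle\rho_t\big)\,dW_k .
\end{aligned}\tag{1}
$$
The $W_k$ are independent Wiener processes and $\eta_k\in(0,1]$. The choice of signs in $Z_k$ only changes the signs of the $W_k$. For smooth $u=u(\rho)$, there is a unique solution, and it is a strong Markov process in $\mathcal S_N$ [1, 2]. We denote its generator by $\mathscr L$.

We fix $\Lambda\ge1$ and assume throughout:

**(H1)** $\Lambda^{-1}\le\eta_kM_k\le M_k\le\Lambda$ for all $k$.

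**(H2)** $H_0$ is diagonal, with eigenvalues $E_s$, and $|E_s-E_{s'}|\le M_k$ whenever $s,s'$ differ only in bit $k$.

For example, (H2) holds for $H_0=\sum_k\omega_kS_k$ with $|\omega_k|\le M_k/2$.

Positive constants $c,C,c_0,C_0,\dots$ and the constants in $O(\cdot)$ depend only on $\Lambda$ in the proofs below. Constants $C_r$ may also depend on $r$. None of them depends on $n$ or $U$.

Write $p_s=\langle s|\rho|s\rangle$ and $x=1-p_0$. The Bures distance to the target satisfies
$$x\le d_B(\rho,\bar\rho)^2=2-2\sqrt{p_0}\le2x.\tag{2}$$

**Definition 1.** The *entrance time* and the *transient time* at radius $r$ are
$$\tau_r=\inf\{t\ge0:\ d_B(\rho_t,\bar\rho)<r\},\qquad T_r=\int_0^\infty\mathbf 1_{\{d_B(\rho_t,\bar\rho)\ge r\}}\,dt .$$

Clearly $\tau_r\le T_r$. We will bound $T_r$ from above and $\tau_r$ from below.

## 3. Quantum state reduction near the target

The populations satisfy
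$$dp_s=u\,\langle i[H_1,|s\rangle\langle s|]\rangle\,dt+2p_s\sum_k\sqrt{\eta_kM_k}\,\big((-1)^{s_k}-\langle Z_k\rangle\big)\,dW_k.\tag{3}$$
While $u=0$, they are martingales given by stochastic exponentials, so positive populations stay positive. Put
$$\Pi_k=\frac{\mathbb 1-Z_k}2,\qquad q_k=\langle\Pi_k\rangle,\qquad b_k=q_k+\frac{x}{n^4},\qquad\Xi=\sum_k\sqrt{b_k}.$$
The function $\Xi$ is smooth on $\{x>0\}$.

**Lemma 2.** *We have $\sqrt x\le\Xi\le2n\sqrt x$. Wherever $u=0$ and $0<x\le1/2$, we have $\mathscr L\Xi\le-c_1\Xi$, with $c_1=1/(16\Lambda)$.*

*Proof.* The first claim follows from $q_k\le x\le\sum_kq_k$.

Write $b_k=\langle B_k\rangle$ with $B_k=\Pi_k+n^{-4}(\mathbb 1-\bar\rho)$. When $u=0$ this function has no drift. Its coefficient along $dW_k$ is $-4\sqrt{\eta_kM_k}\,\mathrm{Cov}(B_k,\Pi_k)$, and
$$\mathrm{Cov}(B_k,\Pi_k)=q_k(1-q_k)+n^{-4}q_k(1-x)\ge q_k/2.$$
Itô's formula gives $\mathscr L\sqrt{b_k}\le-(2\Lambda)^{-1}(q_k/b_k)^2\sqrt{b_k}$.

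The indices with $q_k<x/n^4$ contribute at most $\sqrt{2x}/n\le\Xi/2$ to $\Xi$. For all other indices, $q_k/b_k\ge1/2$. Summing over $k$ proves the claim. $\square$

## 4. Global exponential stabilization

### 4.1 Preliminary results on the control Hamiltonian

The construction has three parameters:

- a number $\kappa=2^{1-q_*}$, where $q_*\ge3$ is an integer;
- a number $\phi_*\in(0,1]$;
- an odd integer $m$ with $1\le m\le n/3$, where $m=1$ if $n<2q_*$.

The constants $c,C$ do not depend on them. Set
$$\ell(s)=m^{-1/2}\big((-1)^{s_k}\big)_{k\le n}\in\mathbb R^n.$$
Let $\xi(s)\in\mathbb R^{2m}$ consist of the first $2m$ coordinates of $\ell(s)$, so that $|\xi(s)|^2=2$. Let $R$ act on each consecutive pair of coordinates of $\mathbb R^{2m}$ by $(x_1,x_2)\mapsto(x_2,-x_1)$. It is orthogonal and antisymmetric.

**Lemma 3.** *There are a tree with vertex set $\{0,1\}^n$, root $0$ and parent map $\pi$, and weights $\phi_s\in[\phi_*,3]$ with $\phi_0=\phi_*$, such that:*

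- **(T1)** *The degrees are at most $3$ and the depth is at most $2n/\kappa$.*
- **(T2)** *Vertices at tree distance $1$ or $2$ satisfy $|s\oplus s'|\ge m/3$. Adjacent vertices satisfy $|s\oplus s'|\le4m$.*
- **(T3)** *$R\xi(s)\cdot\xi(\pi s)\ge2/3$ for $s\ne0$.*
- **(T4)** *$\sum_{s':\,\pi s'=s}\phi_{s'}\le\phi_s+\kappa$ for all $s$.*
- **(T5)** *Every $s\neq0$ satisfies $\phi_s\ge1$ or $|s|\ge m$.*

The proof is in the Appendix. We write $s\sim s'$ for adjacent vertices. Define
$$\lambda_{ss'}=\frac1m\Big(2\sum_{k:\,s_k\ne s'_k}M_k-i(E_s-E_{s'})\Big)=\overline{\lambda_{s's}} .$$
On edges, (H1), (H2) and (T2) give $c\le\mathrm{Re}\,\lambda_{ss'}\le C$ and $|\mathrm{Im}\,\lambda_{ss'}|\le\frac12\mathrm{Re}\,\lambda_{ss'}$. Hence the symmetric edge weights
$$h_{ss'}=\big(2\,\mathrm{Re}(\lambda_{ss'}^{-1})\big)^{-1/2},\qquad\alpha_{ss'}=2h_{ss'}^2\,\mathrm{Re}(\lambda_{ss'}^{-2})$$
lie in $[c,C]$.

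Let $H$ have entries $h_{ss'}$ on edges and zero elsewhere. Then $\|H\|\le C$. We take
$$H_1=H/\|H\|,\qquad u=m\|H\|\,a,\tag{4}$$
and work with the normalized input $a$.

For a smooth function $Y(\rho)$, define $\mathscr AY$ and $\mathscr NY\in\mathbb R^n$ by
$$dY=m\,\mathscr AY\,dt+\sqrt m\,\mathscr NY\cdot dW .$$
Thus $\mathscr A=\mathscr L/m$, and Itô's rule reads $\mathscr A(YY')=Y\mathscr AY'+Y'\mathscr AY+\mathscr NY\cdot\mathscr NY'$. For Hermitian $A$, Equation (1) gives
$$\mathscr A\langle A\rangle=a\langle i[H,A]\rangle-\big\langle(\lambda_{ss'}A_{ss'})_{s,s'}\big\rangle,\qquad\mathscr N_k\langle A\rangle=2\sqrt{\eta_kM_k}\,\mathrm{Cov}(A,\ell_k).\tag{5}$$
If $A$ is supported on edges, then $i[H,A]$ is supported on pairs at tree distance $0$ or $2$, and
$$(i[H,A])_{ss}=2\sum_{s'\sim s}h_{ss'}\,\mathrm{Im}A_{ss'}.\tag{6}$$

Define the weighted depth $D$ by $D_0=0$ and $D_s=D_{\pi s}+\phi_s$. Then $0\le D\le6n/\kappa$. Define Hermitian matrices supported on edges by
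$$K_{ss'}=\frac{ih_{ss'}(D_{s'}-D_s)}{\lambda_{ss'}},\qquad\hat K_{ss'}=\frac{K_{ss'}}{\lambda_{ss'}},$$
and put $y=\langle K\rangle$.

Error terms will be measured by the variance
$$v=\sum_sp_se_s^2,\qquad e_s=|\ell(s)-\langle\ell\rangle| .$$
Call a finite family $A=(A^j)$ of Hermitian matrices *short-range* if the vectors $(A^j_{ss'})_j$ have norm at most $C$ and vanish at tree distance greater than $2$.

**Lemma 4.** *Let $0<\varepsilon\le1$ and $|a|\le2\varepsilon$.*

*(a) A short-range family satisfies $|\langle A\rangle|\le C$ and $|\mathscr N\langle A\rangle|\le C\sqrt v$. If its diagonal vanishes, then $|\langle A\rangle|\le C\sqrt v$.*

*(b) There is a smooth function $Q$, independent of $a$, with $0\le Q\le C$, $|\mathscr NQ|\le C\sqrt v$ and*
$$\mathscr AQ\le-|y|+C_1\varepsilon.$$

*(c) There is a smooth function $\mathcal E$, independent of $a$, with $|\mathcal E|\le Cn$ and*
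$$\mathscr A\mathcal E\le-cv+C\varepsilon^{4/3}.$$
*Moreover, $\mathscr A\mathcal E\le0$ when $a=0$.*

*Proof.* (a) Each row has at most ten nonzero entries, so $\|\sum_j(A^j)^2\|\le C$. The first two bounds follow from $\langle A^j\rangle^2\le\langle(A^j)^2\rangle$ and $\mathrm{Cov}(A^j,\ell_k)^2\le\langle(A^j)^2\rangle\,\mathrm{Cov}(\ell_k,\ell_k)$.

At tree distance $1$ or $2$, (T2) gives $e_s+e_{s'}\ge|\ell(s)-\ell(s')|\ge1$. Summing over such pairs and using the Cauchy–Schwarz inequality,
$$\sum\sqrt{p_sp_{s'}}\le\sum(e_s+e_{s'})\sqrt{p_sp_{s'}}\le C\sqrt v.\tag{7}$$
Since $|\rho_{ss'}|\le\sqrt{p_sp_{s'}}$, the third bound follows.

For (b) and (c), note that (5) gives
$$\mathscr Ap_s=a\sum_{s'\sim s}J_{ss'},\qquad\mathscr Np_s=p_s\sigma_s.$$
Here $J$ is antisymmetric with $|J_{ss'}|\le C\sqrt{p_sp_{s'}}$, and $\sigma_s=\big(2\sqrt{\eta_kM_k}(\ell_k(s)-\langle\ell_k\rangle)\big)_k$. We have $ce_s\le|\sigma_s|\le Ce_s$, and $|\sigma_s-\sigma_{s'}|\ge c$ on edges. Put $\tilde p_s=p_s+\varsigma$ and $\vartheta_s=p_s/\tilde p_s$, where $0<\varsigma\le1/N$ will be small, depending on $n$ and $\varepsilon$.

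(b) Let $\tilde Q=\sum_{\rm edges}\sqrt{\tilde p_s\tilde p_{s'}}$, so that $\tilde Q\le C$. Since $\vartheta_s\sqrt{\tilde p_s}\le\sqrt{p_s}$,
$$|\mathscr N\tilde Q|\le C\sum_s\sum_{s'\sim s}e_s\sqrt{p_s\tilde p_{s'}}\le C\sqrt v.$$
The part of $\mathscr A\tilde Q$ containing $a$ is at most $C\varepsilon\sum_{s'\sim s\sim s''}\sqrt{\tilde p_{s'}p_{s''}}\le C\varepsilon$. The remaining part is
$$-\frac18\sum_{\rm edges}\sqrt{\tilde p_s\tilde p_{s'}}\,|\vartheta_s\sigma_s-\vartheta_{s'}\sigma_{s'}|^2 .$$

For fixed $n$, each summand converges to $\sqrt{p_sp_{s'}}|\sigma_s-\sigma_{s'}|^2$ uniformly in $\rho$ as $\varsigma\to0$. Indeed, if $\min(p_s,p_{s'})\le\sqrt\varsigma$, both expressions are bounded by an $n$-dependent multiple of $\varsigma^{1/4}$. Otherwise $\vartheta_s,\vartheta_{s'}\ge1-\sqrt\varsigma$.

For small $\varsigma$ we therefore have $\mathscr A\tilde Q\le-c\sum_{\rm edges}\sqrt{p_sp_{s'}}+C\varepsilon$. As $|y|\le C\sum_{\rm edges}\sqrt{p_sp_{s'}}$, a constant multiple $Q$ of $\tilde Q$ has the required properties.

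(c) Let $\mathcal E=-\sum_s\tilde p_s\log\tilde p_s$, so that $|\mathcal E|\le Cn$. The second-order part of $\mathscr A\mathcal E$ is $-\frac12\sum_s\vartheta_sp_s|\sigma_s|^2\le0$. Since $\vartheta_sp_s\ge p_s-\varsigma$, it is at most $-cv+\varepsilon^2$ for small $\varsigma$.

By antisymmetry of $J$, the part containing $a$ is at most
$$C\varepsilon\sum_{\rm edges}\sqrt{p_sp_{s'}}\,|\log(\tilde p_s/\tilde p_{s'})|.$$
If $p_s\ge p_{s'}>0$, the logarithm is at most $4(p_s/p_{s'})^{1/4}$, so the summand is at most $4p_s^{1/2}(p_sp_{s'})^{1/4}$. By Cauchy–Schwarz and (7), this part is at most $C\varepsilon v^{1/4}$. Young's inequality completes the proof. $\square$

### 4.2 Feedback controller design

Fix $r\in(0,1/2]$ and $U\ge1$, and set $\delta=r^2/8$. For a small $\varepsilon>0$, take
$$\phi_*=\varepsilon^{1/8},\qquad\kappa=2^{1-q_*}\in\big(\tfrac12\varepsilon^{1/3},\varepsilon^{1/3}\big].$$
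If $n\ge2q_*$, let $m$ be the largest odd integer not exceeding $\min\{U,n/3\}$. Otherwise let $m=1$.

Let $C_0\ge1$ be a bound for $|y|$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(y)=\varepsilon\big(1-\gamma\,\mathrm{arsinh}(y/\varepsilon)\big),\qquad\gamma=\frac1{2\,\mathrm{arsinh}(C_0/\varepsilon)}.$$
Then $\gamma\le1$, and $\gamma$ has order $1/\log(1/\varepsilon)$. On $[-C_0,C_0]$,
$$\frac\varepsilon2\le\psi'\le\frac{3\varepsilon}2,\qquad\psi''(y)\le-\frac{\gamma\varepsilon}{\varepsilon+|y|}.$$

Away from the target we use $a=\psi'(y)$. The next lemma is the central estimate. It gives a Lyapunov function of size linear in $n$ that decreases at a speed proportional to $m$.

**Lemma 5.** *Let $\varepsilon$ be small enough, depending only on $\Lambda$ and $\delta$. There are a constant $C_2$ and a smooth function $\Phi$, with $|\Phi|\le C\varepsilon$ and $|\mathscr N\Phi|\le C\varepsilon\sqrt v$, such that*
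$$V_1=\langle D\rangle+C_2\varepsilon\,\mathcal E+\Phi$$
*satisfies $\mathscr AV_1\le-\varepsilon^3$ wherever $x\ge\delta$ and $a=\psi'(y)$.*

*Proof.* **Step 1: an exact cancellation.** By (5) and the definition of $K$,
$$\mathscr A\langle D\rangle=a\langle i[H,D]\rangle,\qquad\mathscr Ay=-\langle i[H,D]\rangle+a\langle i[H,K]\rangle .$$
With $a=\psi'(y)$ this gives
$$\mathscr A\big(\langle D\rangle+\psi(y)\big)=a^2\langle i[H,K]\rangle+\tfrac12\psi''(y)|\mathscr Ny|^2 .$$
By (6), the choice of $h$, and (T4),
$$(i[H,K])_{ss}=\sum_{s'\sim s}(D_{s'}-D_s)\le\kappa+\phi_*\mathbf 1_{\{s=0\}}.$$
The off-diagonal part of $i[H,K]$ contributes $O(\sqrt v)$ by Lemma 4(a).

Let $g=\mathrm{Cov}(K,\xi)\in\mathbb R^{2m}$. By (5), $|\mathscr Ny|^2\ge4|g|^2/\Lambda$. With $c_0=2/\Lambda$ we obtain
$$\mathscr A\big(\langle D\rangle+\psi(y)\big)\le C\varepsilon^2(\kappa+\phi_*p_0+\sqrt v)-c_0\gamma\varepsilon\,\frac{|g|^2}{\varepsilon+|y|}.\tag{8}$$

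**Step 2: a corrector for $g$.** The vector $g$ can vanish, so (8) is not yet sufficient. Put $\mu=\langle\xi\rangle$ and $\hat g=\langle\hat K\circ\xi\rangle-\langle\hat K\rangle\mu$. The family $\hat K\circ\xi$ has entries $\hat K_{ss'}(\xi(s)+\xi(s'))/2$. By (5),
$$\mathscr A\hat g=-g+a\Big(\langle i[H,\hat K\circ\xi]\rangle-\langle i[H,\hat K]\rangle\mu-\langle\hat K\rangle\langle i[H,\xi]\rangle\Big)-\mathscr N\langle\hat K\rangle\cdot\mathscr N\mu .$$
By Lemma 4(a), the last term is $O(v)$. By the same lemma and (6), the bracket equals
$$\sum_sp_s\sum_{s'\sim s}\alpha_{ss'}(D_{s'}-D_s)\Big(\frac{\xi(s)+\xi(s')}2-\mu\Big)+O(\sqrt v).$$
Since $|\xi(s)-\mu|\le e_s$, replacing $\mu$ by $\xi(s)$ costs $O(\sqrt v)$. Define
$$\Theta(s)=\frac12\sum_{s'\sim s}\alpha_{ss'}(D_{s'}-D_s)\big(\xi(s')-\xi(s)\big),\qquad\theta=\langle\Theta\rangle .$$
We have shown that $\mathscr A\hat g=-g+a\theta+O(\varepsilon\sqrt v+v)$.

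The functions $\hat g$, $\theta$ and $Q$ are $O(1)$, and their images under $\mathscr N$ are $O(\sqrt v)$. Also $\mathscr A\theta=a\langle i[H,\Theta]\rangle=O(\varepsilon\sqrt v)$. The product rule gives
$$
\begin{aligned}
\mathscr A(\hat g\cdot\theta)&=-g\cdot\theta+a|\theta|^2+O(\varepsilon\sqrt v+v),\\
\mathscr A(|\theta|^2Q)&\le|\theta|^2(C_1\varepsilon-|y|)+O(\varepsilon\sqrt v+v).
\end{aligned}\tag{9}
$$

**Step 3: a lower bound for $\theta$.** We have $\xi(s)\cdot R\xi(s)=0$. By (T3), the parent of $s$ satisfies $\xi(\pi s)\cdot R\xi(s)\ge2/3$. Each child $s'$ satisfies $\xi(s')\cdot R\xi(s)=-R\xi(s')\cdot\xi(s)\le-2/3$.

The difference $D_{s'}-D_s$ equals $-\phi_s$ for the parent and $\phi_{s'}$ for a child. All terms of $\Theta(s)\cdot R\xi(s)$ are therefore negative, and
$$\Theta(s)\cdot R\xi(s)\le-c\phi_s .$$
At the root this holds because a child has weight at least $\phi_*$. Averaging gives $-\theta\cdot R\mu\ge c\langle\phi\rangle-C\sqrt v$, and hence
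$$|\theta|^2\ge c\langle\phi\rangle^2-Cv.\tag{10}$$

**Step 4: combination.** Let $\beta=1/(2+2C_1)$ and
$$\Phi=\psi(y)+c_0\gamma\varepsilon\big(\beta^2|\theta|^2Q-2\beta\,\hat g\cdot\theta\big).$$
The stated bounds on $\Phi$ and $\mathscr N\Phi$ follow from Lemma 4. Completing the square,
$$-\frac{|g|^2}{\varepsilon+|y|}+2\beta g\cdot\theta-\beta\varepsilon|\theta|^2+\beta^2|\theta|^2(C_1\varepsilon-|y|)\le\big(\beta^2(1+C_1)-\beta\big)\varepsilon|\theta|^2=-\frac{\beta\varepsilon}2|\theta|^2 .$$
Combine this with (8)–(10), using $a\ge\varepsilon/2$ and $\varepsilon^2\sqrt v\le\varepsilon v+\varepsilon^3$. The result is
$$\mathscr A(\langle D\rangle+\Phi)\le-c\gamma\varepsilon^2\langle\phi\rangle^2+C\varepsilon^2\phi_*p_0+C\varepsilon^{7/3}+C\varepsilon v .$$
By Lemma 4(c), a large enough $C_2$ gives
$$\mathscr AV_1\le-c\gamma\varepsilon^2\langle\phi\rangle^2-\varepsilon v+C\varepsilon^2\phi_*p_0+C\varepsilon^{7/3}.\tag{11}$$

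**Step 5: the root.** Write $x=x'+x''$, where $x'$ is the total population of the vertices $s\ne0$ with $\phi_s\ge1$. Then $x'\le\langle\phi\rangle$. By (T5),
$$v=\frac12\sum_{s,s'}p_sp_{s'}|\ell(s)-\ell(s')|^2\ge4p_0x''.$$
For $x\ge\delta$ it follows that $\delta^2p_0\le p_0(x'+x'')^2\le2\langle\phi\rangle^2+v$.

As $\varepsilon\to0$, we have $\phi_*/\gamma\to0$ and $\varepsilon\phi_*\to0$. For small $\varepsilon$, the third term of (11) is thus absorbed by half of the first two. Since $\langle\phi\rangle\ge\phi_*$,
$$\mathscr AV_1\le-c\gamma\varepsilon^{9/4}+C\varepsilon^{7/3}\le-\varepsilon^3$$
for small $\varepsilon$. $\square$

We now fix $\varepsilon=\varepsilon(\Lambda,r)$, small enough for Lemma 5 and for the few conditions of the form $C\varepsilon\le1$ used below. In particular $|\Phi|\le1$, and
$$n/m\le C_r(1+n/U).\tag{12}$$

It remains to switch the input off near the target. On $\{x>0\}$ define
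$$\Psi=\frac{n\log\Xi}{\log(2n/\delta)},\qquad z=\frac{2n}\delta(x-2\delta)+\Psi-\Phi .$$
By Lemma 2, $\Psi\le n$ everywhere, and $\Psi\ge-n$ if $x\ge\delta$. Therefore
$$z\le-2\ \text{ if }0<x\le\delta,\qquad z>0\ \text{ if }x\ge3\delta.\tag{13}$$

For $w\in(0,1]$, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-w]$ and to $1$ on $[0,\infty)$. The feedback is
$$u(\rho)=m\|H\|\,\chi(z)\,\psi'(y),\qquad u(\bar\rho)=0.\tag{14}$$
It vanishes on $\{x\le\delta\}$, so it is smooth on $\mathcal S_N$. It satisfies $0\le u\le C\varepsilon m\le U$.

### 4.3 Reachability of the target state

Let $\delta_1=\delta/(64n^2)$ and $\tau=\inf\{t\ge0:x_t\le\delta_1\}$.

**Lemma 6.** *There is $w\in(0,1]$ such that, under the feedback (14) and for every $\rho_0$,*
$$\mathbb E\int_0^\tau\mathbf 1_{\{x_t\ge3\delta\}}dt\le C_r\Big(1+\frac nU\Big),\qquad\mathbb E\,\tau\le\bar T:=C_r\Big(\log n+\frac nU\Big).$$

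*Proof.* We first show that $\mathscr Nz$ does not vanish on the compact set $\{\delta\le x\le3\delta\}$. Let $\Pi=\sum_k\Pi_k$, and consider the first-order operator
$$\partial=-\sum_k\frac{\sqrt m}{4\sqrt{\eta_kM_k}}\,\mathscr N_k .$$
By (5), $\partial\langle A\rangle=\mathrm{Cov}(A,\Pi)$. On our set, $\langle\Pi\rangle\ge\delta$ and
$$\partial x=(1-x)\langle\Pi\rangle\ge\tfrac12\langle\Pi\rangle.$$
The matrices $B_k$ and $\Pi$ are diagonal and nonnegative, so $\partial b_k\ge-b_k\langle\Pi\rangle$. This gives $\partial\Psi\ge-\frac n2\langle\Pi\rangle$. Finally, $mv=4\sum_kq_k(1-q_k)\le4\langle\Pi\rangle$, so
$$|\partial\Phi|\le C\varepsilon\sqrt{nmv}\le C\varepsilon\sqrt{n/\delta}\,\langle\Pi\rangle\le\frac n{2\delta}\langle\Pi\rangle .$$
Altogether $\partial z\ge\frac n2(\delta^{-1}-1)\langle\Pi\rangle>0$, as claimed.

Now let $V=V_1+\zeta(z)$, where
$$\zeta(z)=\begin{cases}0,&z\ge0,\\-z^2/(2w),&-w\le z\le0,\\z+w/2,&z\le-w.\end{cases}$$
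The derivative $\zeta'$ is Lipschitz. By the Itô–Tanaka and occupation time formulas [16, Ch. VI], Itô's formula holds for $\zeta(z_t)$ with $\zeta''=-w^{-1}\mathbf 1_{[-w,0]}$. We distinguish three regions of $\{x>0\}$.

1. If $z>0$, then $x>\delta$ and $a=\psi'(y)$. Lemma 5 gives $\mathscr AV\le-\varepsilon^3$.

2. If $-w\le z\le0$, then $\delta<x<3\delta$ by (13), and
$$\mathscr AV=\mathscr AV_1+\zeta'(z)\mathscr Az-\frac{|\mathscr Nz|^2}{2w}.$$
The first two terms are bounded independently of $w$, because $|a|\le2\varepsilon$ and $0\le\zeta'\le1$. Also $|\mathscr Nz|$ is bounded below independently of $w$. We choose $w$, which may depend on $n$, so small that $\mathscr AV\le-\varepsilon^3$ here too.

3. If $z<-w$, then $u=0$, $x<3\delta<1/2$, and $\Phi$ cancels:
$$V=\langle D\rangle+C_2\varepsilon\mathcal E+\frac{2n}\delta(x-2\delta)+\Psi+\frac w2.$$
Lemmas 2 and 4(c) give $\mathscr LV\le\mathscr L\Psi\le-c_1n/\log(2n/\delta)$.

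On $\{x\ge\delta_1\}$ we have $|\Psi|\le Cn$, and hence $|V|\le C_rn$. Stopping at $t\wedge\tau$ and letting $t\to\infty$, we obtain
$$\mathbb E\int_0^\tau\Big(m\varepsilon^3\,\mathbf 1_{\{z_t\ge-w\}}+\frac{c_1n}{\log(2n/\delta)}\,\mathbf 1_{\{z_t<-w\}}\Big)dt\le C_rn .$$
Both claims follow from (12) and (13). $\square$

### 4.4 Main result on feedback exponential stabilization

**Theorem 7.** *Assume (H1) and (H2). Let $n\ge3$, $U\ge1$ and $r\in(0,1/2]$, and let $\bar\rho$ be any GHZ state. Let $H_1$ and $u$ be given by (4) and (14), with $w$ as in Lemma 6. Then $\|H_1\|=1$, $u\in\mathcal C^\infty(\mathcal S_N,[0,U])$, and $\bar\rho$ is stable in probability. For every $\rho_0\in\mathcal S_N$:*

*(i) The transient time satisfies*
$$\mathbb E\,T_r\le C_r\Big(1+\frac nU\Big).$$

*(ii) For all $t\ge0$,*
$$\mathbb E\,d_B(\rho_t,\bar\rho)\le C_r\min\{1,\,n\,d_B(\rho_0,\bar\rho)\}\,\exp\Big(-\frac t{C_r(\log n+n/U)}\Big).$$

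*(iii) Almost surely,*
$$\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\bar\rho)\le-4\min_k\eta_kM_k .$$

*The constant $C_r$ depends only on $r$ and $\Lambda$.*

*Proof.* The target is an equilibrium, so assume $\rho_0\ne\bar\rho$. Until the time $\upsilon=\inf\{t:x_t\ge\delta\}$, the input is zero and $x_t$ is a martingale. Doob's inequality gives stability in probability.

Set $\nu=\min\{c_1,1/(2\bar T)\}$. The bound $\mathbb E\tau\le\bar T$ is uniform in the initial state. The identity $\tau^j=j\int_0^\tau(\tau-t)^{j-1}dt$ and the Markov property therefore give $\mathbb E\tau^j\le j!\,\bar T^j$ by induction. Hence
$$\mathbb E\,e^{\nu\tau}\le2.\tag{15}$$

Suppose that $0<x_0\le\delta_1$. By Lemma 2, the process $e^{\nu(t\wedge\upsilon)}\Xi(\rho_{t\wedge\upsilon})$ is a nonnegative supermartingale. Consequently
$$\mathbb E\big[e^{\nu t}\sqrt{x_t}\,;\,t<\upsilon\big]\le2n\sqrt{x_0}\le1,\qquad\mathbb E\big[e^{\nu\upsilon};\,\upsilon<\infty\big]\le2n\sqrt{x_0/\delta}\le\tfrac14.\tag{16}$$

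For a general initial state, define $\upsilon^0=0$ and
$$\tau^{(j)}=\inf\{t\ge\upsilon^{j}:x_t\le\delta_1\},\qquad\upsilon^{j+1}=\inf\{t\ge\tau^{(j)}:x_t\ge\delta\}.$$
The strong Markov property, (15) and (16) give
$$\mathbb P(\upsilon^j<\infty)\le4^{-j},\qquad\mathbb E\big[e^{\nu\tau^{(j)}};\,\upsilon^j<\infty\big]\le2^{1-j}.\tag{17}$$

(i) By (2), $d_B(\rho,\bar\rho)\ge r$ implies $x\ge4\delta$. This can occur only during the intervals $[\upsilon^j,\tau^{(j)})$. Apply Lemma 6 on each interval and sum using (17).

(ii) On $[\upsilon^j,\tau^{(j)})$, bound $e^{\nu t}\sqrt{x_t}$ by $e^{\nu\tau^{(j)}}$. On $[\tau^{(j)},\upsilon^{j+1})$, condition at $\tau^{(j)}$ and use (16). By (17),
$$\mathbb E\,e^{\nu t}\sqrt{x_t}\le2\sum_{j\ge0}2^{1-j}=8$$
for every initial state.

If $x_0\le\delta_1$, apply this bound after the time $\upsilon$. Together with (16), it gives $\mathbb E\,e^{\nu t}\sqrt{x_t}\le2n\sqrt{x_0}\,(1+8/\sqrt\delta)$. If $x_0>\delta_1$, then $8\le64n\sqrt{x_0/\delta}$. Now (ii) follows from (2).

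(iii) By (17), almost surely only finitely many $\upsilon^j$ are finite. So $u(\rho_t)=0$ for all large $t$. A nonnegative supermartingale is almost surely bounded, so the one used in (16) shows that $x_t\to0$ on the last interval. Hence $\langle Z_k\rangle\to1$ for all $k$.

By variation of constants in (3), $p_s(t)$ is eventually a fixed random multiple of
$$\exp\Big(\int_0^tf_s\cdot dW-\frac12\int_0^t|f_s|^2dt'\Big),\qquad f_s=\Big(2\sqrt{\eta_kM_k}\big((-1)^{s_k}-\langle Z_k\rangle\big)\Big)_k .$$
The integrand $f_s$ is bounded, so the stochastic integral is $o(t)$ almost surely. Moreover $\frac12|f_s|^2\to8\sum_{k:s_k=1}\eta_kM_k$. Summing over $s\ne0$ and using (2) proves (iii). $\square$

## 5. Discussion on optimality

Two effects limit any controller. The input bounds how fast the averaged state can concentrate, and the measurements bound how fast the conditional state can purify.

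**Theorem 8.** *Assume (H1), and let $H_0$ be any diagonal Hamiltonian. Let $H_1$ be Hermitian with $\|H_1\|\le1$, and let $u_t$ be any progressively measurable input with $|u_t|\le U$. Let $n\ge3$, $r\le1/2$ and $\rho_0=\mathbb 1/N$. Then*
$$\mathbb E\,p_0(t)\le2^{-n}e^{2Ut},\qquad\mathbb E\,T_r\ge\mathbb E\,\tau_r\ge\max\Big\{\frac n{18U},\frac1{144\Lambda}\Big\}.$$

*Proof.* Put $\hat\rho_t=\mathbb E\rho_t$ and $X_t=\mathbb E[u_t\rho_t]$. Then $-U\hat\rho_t\le X_t\le U\hat\rho_t$, so $\|X_t\|\le U\|\hat\rho_t\|$.

Let $\mathcal P_t$ be the semigroup of the averaged equation with $u=0$. It is completely positive and unital, so it contracts the operator norm. Duhamel's formula gives
$$\hat\rho_t=\mathbb 1/N-\int_0^t\mathcal P_{t-t'}\big(i[H_1,X_{t'}]\big)\,dt'.$$
By Grönwall's inequality, $\|\hat\rho_t\|\le2^{-n}e^{2Ut}$. This proves the first claim.

Setting the input to zero after $\tau_r$ does not change $\tau_r$, and makes $p_0$ a martingale afterwards. Hence
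$$\mathbb E\,p_0(t\wedge\tau_r)\le2^{-n}e^{2Ut}.$$

Next consider the drift of $\mathrm{Tr}\rho_t^2$. The Hamiltonian contributes zero and the dephasing contributes a nonpositive term. The Itô term is
$$\sum_k\eta_kM_k\,\mathrm{Tr}\big[(Z_k\rho+\rho Z_k-2\langle Z_k\rangle\rho)^2\big]\le16\Lambda n\,\mathrm{Tr}\rho^2 .$$
Since $p_0^2\le\mathrm{Tr}\rho^2$, we get $\mathbb E\,p_0(t\wedge\tau_r)^2\le2^{-n}e^{16\Lambda nt}$.

At time $\tau_r$ we have $p_0\ge3/4$ by (2). With $\Gamma=\min\{2U,16\Lambda n\}$, Markov's inequality yields
$$\mathbb P(\tau_r\le t)\le2^{1-n}e^{\Gamma t}.$$
The right side equals $1/2$ at $t=(n-2)(\log2)/\Gamma$. Thus $\mathbb E\tau_r\ge(n-2)(\log 2)/(2\Gamma)\ge n/(9\Gamma)$. $\square$

Under (H1) and (H2), Theorems 7 and 8 give, for all $n\ge3$, $U\ge1$ and $r\le1/2$,
$$c\Big(1+\frac nU\Big)\le\inf_{\|H_1\|\le1,\ |u|\le U}\ \sup_{\rho_0}\ \mathbb E\,T_r\le C_r\Big(1+\frac nU\Big).$$
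This holds whether the infimum runs over smooth static feedbacks or over all nonanticipating inputs.

**Remark 9.** Suppose that a controller achieves $\sup_{\rho_0}\mathbb E\,d_B(\rho_t,\bar\rho)\le Ae^{-\nu t}$ for all $t$. At $t=(n-1)(\log2)/(2U)$, Theorem 8 gives $\mathbb E\,d_B\ge\mathbb E\,x_t\ge1/2$ for $\rho_0=\mathbb 1/N$. Therefore
$$\nu\le\frac{2U\log(2A)}{(n-1)\log2}.$$
Among bounds whose prefactor is independent of $n$, the rate in Theorem 7(ii) thus has the optimal order when $U\le n/\log n$.

## 6. A three-qubit example

The system simulated in [1] has $S_1=\sigma_z\otimes\mathbb 1\otimes\sigma_z$, $S_2=\sigma_z\otimes\sigma_z\otimes\mathbb 1$ and $S_3=\sigma_x^{\otimes3}$. In our normalization its parameters are
$$M=(1.1,\,4,\,0.9),\qquad\eta=(0.5,\,0.3,\,0.4),\qquad H_0=0.3S_1+0.6S_2.$$
Assumptions (H1) and (H2) hold with $\Lambda=4$. Here $m=1$, and the tree is the path
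$$000-101-111-011-001-100-110-010 .$$
Theorem 7 applies to every target and every initial state. It gives exponential stability in mean and a sample exponent at most $-1.44$. The bounds obtained in [1] for its two controllers are about $-0.10$ and $-0.3$.

## 7. Conclusion and perspectives

With Pauli parity measurements of comparable strengths and a weak free Hamiltonian, one scalar input of size $U\ge1$ stabilizes a GHZ state with a mean transient time of order $1+n/U$ at fixed accuracy. This order cannot be improved. The proofs use only the labelled common eigenbasis, so they apply unchanged to any stabilizer state whose $n$ generators are measured.

Several limitations remain. The constant $C_r$ is very large, and we have not optimized its dependence on $r$. The controller needs the full filter, and we give no bound on the derivatives of $u$ that is uniform in $n$. We do not know whether the size condition in (H2) can be removed, or whether the term $\log n$ in Theorem 7(ii) is necessary.

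## References

1. W. Liang, N. H. Amini, P. Mason, *Feedback exponential stabilization of GHZ states of multi-qubit systems*, arXiv:2011.00097.
2. M. Mirrahimi, R. van Handel, *Stabilizing feedback controls for quantum systems*, SIAM J. Control Optim. 46 (2007), 445–467.
3. K. Tsumura, *Global stabilization at arbitrary eigenstates of N-dimensional quantum spin systems via continuous feedback*, American Control Conference (2008), 4148–4153.
4. W. Liang, N. H. Amini, P. Mason, *On exponential stabilization of N-level quantum angular momentum systems*, SIAM J. Control Optim. 57 (2019), 3939–3960.
5. G. Cardona, A. Sarlette, P. Rouchon, *Exponential stabilization of quantum systems under continuous non-demolition measurements*, Automatica 112 (2020), 108719.
6. W. Liang, N. H. Amini, *Model robustness for feedback stabilization of open quantum systems*, arXiv:2205.01961.
7. W. Liang, K. Ohki, F. Ticozzi, *Exploring the robustness of stabilizing controls for stochastic quantum evolutions*, arXiv:2311.04428.
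8. W. Liang, D. Dong, *Stabilization of time-varying perturbed quantum systems via reduced filters*, arXiv:2511.07949.
9. W. Liang, J. Zhang, G. Guo, D. Dong, *Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial*, arXiv:2609.06111.
10. T. Dörstel, T. C. Lang, T. Iadecola, J. H. Wilson, M. Buchhold, *Frustration-free control for quantum-state preparation: an exact first-passage theory*, arXiv:2611.13094.
11. T. Benoist, C. Pellegrini, *Large time behavior and convergence rate for quantum filters under standard non demolition conditions*, Comm. Math. Phys. 331 (2014), 703–723.
12. J. Combes, H. M. Wiseman, K. Jacobs, *Rapid measurement of quantum systems using feedback control*, arXiv:0712.3620.
13. A. Tilloy, M. Bauer, D. Bernard, *Controlling quantum flux through measurement: an idealised example*, arXiv:1404.7391.
14. K. Liu, M. Nakagawa, M. Ueda, *Maxwell's demon for quantum transport*, arXiv:2303.08326.
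15. C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc. 202 (2009).
16. D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

## Appendix. Proof of Lemma 3

**Coordinates.** Let $\varrho$ act on each of the first $m$ pairs of bits by the cycle $00\to01\to11\to10\to00$. Let $\iota$ complement the block $\mathcal B=\{2m+1,\dots,3m\}$. These maps are commuting Hamming isometries of orders $4$ and $2$. They satisfy $\xi(\varrho s)=R\xi(s)$ and $\xi(\iota s)=\xi(s)$.

Every string has a unique representation $\varrho^j\iota^{\mathsf a}s^\circ$, where $j\in\mathbb Z_4$, $\mathsf a\in\mathbb Z_2$, and $s^\circ$ vanishes at the positions $1$, $2$ and $2m+1$.

Put $q=\min\{n,q_*\}$ and $P=2^q\le2/\kappa$. Split the other $n-3$ positions into $q-3$ *counter* positions outside $\mathcal B$ and $n-q$ *tape* positions. This is possible because $n-m-2\ge q-3$, both when $m=1$ and when $n\ge2q_*$. Write $s^\circ=[\mathsf c,\mathsf w]$ for the string with counter $\mathsf c$ and tape $\mathsf w$. If $m>1$ or the tape is nonempty, then $P=2/\kappa$.

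**The counter.** Run the reflected binary Gray code on $q-2$ bits backwards from zero. This gives a cyclic enumeration $(\mathsf a_b,\mathsf c_b)$, $b\in\mathbb Z_{P/4}$, of $\{0,1\}\times\{0,1\}^{q-3}$. It starts at zero, consecutive words differ in one bit, and $\mathsf a_b=1$ for $1\le b\le P/8$.

**The tape.** For a word $\mathsf w=(\mathsf w',\mathsf e,1,0,\dots,0)$, set
$$\mathsf w^-=(\mathsf w',1,0,0,\dots,0),\qquad\mathsf e(\mathsf w)=\mathsf e.$$
For $\mathsf w=(1,0,\dots,0)$, set $\mathsf w^-=0$ and $\mathsf e(\mathsf w)=0$. Also set $\mathsf e(0)=0$; an empty tape counts as $0$.

The map $\mathsf w\mapsto\mathsf w^-$ changes at most two bits and reaches $0$ within $n-q$ steps. Each word has at most two preimages. Two such preimages differ in one bit and have different values of $\mathsf e$.

**The tree.** For $0\le j<P$, let $b=\lceil j/4\rceil\bmod P/4$ and
$$s(j,\mathsf w)=\varrho^{-j}\,\iota^{\mathsf a_b+\mathsf e(\mathsf w)}\,[\mathsf c_b,\mathsf w].$$
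The map $j\mapsto(j\bmod4,\,b)$ is bijective. So every string is listed exactly once, and $s(0,0)=0$. Define
$$\pi s(j,\mathsf w)=s(j-1,\mathsf w)\quad(j\ge1),\qquad\pi s(0,\mathsf w)=s(P-1,\mathsf w^-)\quad(\mathsf w\ne0).$$
This is a tree of degree at most $3$ and depth at most $P(n-q+1)\le2n/\kappa$. This proves (T1).

**Geometry.** From a vertex to its parent, the exponent of $\varrho$ increases by one modulo $4$. Along edges of the first kind, $s^\circ$ changes in at most one counter bit. Along edges of the second kind, $b=0$ at both ends, and $s^\circ$ changes in at most two tape bits. Thus $\pi s$ differs from $\varrho s$ or from $\varrho\iota s$ in at most two bits, and neither bit lies in the first pair.

If $m=1$, then $\xi(\pi s)=R\xi(s)$, and (T2) and (T3) follow at once. Let $m\ge3$.

- Each exceptional bit lowers $R\xi(s)\cdot\xi(\pi s)$ by at most $2/m$. The product is therefore at least $2-4/m\ge2/3$, which is (T3).
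- The maps $\varrho$ and $\iota$ each change exactly $m$ bits, in disjoint blocks. Edges therefore have Hamming length between $m-2$ and $2m+2$.
- The map $\varrho^2$ changes $2m$ bits. So a vertex and its grandparent differ in at least $2m-4$ bits.
- Two siblings have the form $[0,\mathsf w]$ and $\iota[0,\tilde{\mathsf w}]$, with tapes differing in one bit. So they differ in at least $m-1$ bits.

These bounds give (T2).

**Weights.** Set
$$\phi_{s(j,0)}=\phi_*+\kappa j,\qquad\phi_{s(j,\mathsf w)}=1+\kappa j/2\quad(\mathsf w\ne0).$$
The weights lie in $[\phi_*,3]$. For $j<P-1$, the vertex $s(j,\mathsf w)$ has one child, whose weight is larger by at most $\kappa$.

If $s(P-1,\mathsf w)$ has children, then $P=2/\kappa$, so its weight is at least $2-\kappa$. It has at most two children, each of weight $1$. This proves (T4).

Property (T5) is trivial for $m=1$. Let $m>1$, $s\ne0$ and $\phi_s<1$. Then $s=s(j,0)$ with $1\le j<P/2$, so $\mathsf a_b=1$. The tape is zero and the counter lies outside $\mathcal B$. Hence all bits of $s$ in $\mathcal B$ equal one, and $|s|\ge m$. $\square$
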